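\documentclass{siamltex}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Second-order differentiability with respect to a time delay by reduction to first order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the theorem of Kunisch and Tr\"oltzsch that the solution of $\dot x(t)+f(x(t))=Ax(t-\tau)+g(t)$, as an element of $L^2$, is twice continuously differentiable in the delay $\tau$. Here $f$ is of class $C^2$ with Jacobian bounded from below, the history is in $H^2$, and $g$ is in $L^2$. A change of the unknown reduces the theorem to first-order differentiability for an enlarged system, which is proved by the contraction principle. For $g\in H^1$, the impulsive equation for the second derivative and the adjoint formula for the second derivative of a tracking functional are recovered.
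\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{DIFFERENTIABILITY WITH RESPECT TO A TIME DELAY}{REDUCTION TO FIRST ORDER}

\section{Introduction} \label{S1}
This paper concerns the dependence on $\tau\in[0,b]$ of the solution $x[\tau]$ of
\begin{equation}\label{state}
\begin{array}{rcll}
\dot x(t)+f(x(t))&=&A\,x(t-\tau)+g(t)&\mbox{ in }(0,T),\\
x(t)&=&\varphi(t)&\mbox{ in }[-b,0].
\end{array}
\end{equation}
The numbers $b,T>0$ and the matrix $A\in\R^{n\times n}$ are arbitrary, and $f:\R^n\to\R^n$ is a $C^1$ function whose Jacobian is bounded from below as a quadratic form. A dot stands for differentiation in $t$ and a prime for differentiation in $\tau$. The derivatives $x'$ and $x''$ enter the optimality conditions for the problem of fitting the delay to a target $x_d\in L^2(0,T;\R^n)$,
\begin{equation}\label{cost}
\min_{0\le\tau\le b}\ j(\tau):=\frac12\int_0^T|x[\tau](t)-x_d(t)|^2\,dt.
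\end{equation}

Kunisch and Tr\"oltzsch \cite[Theorems 5.3 and 5.5]{KT} proved that, for $f\in C^2$, $\varphi\in H^2$, and $g\in H^1$, the mapping $\tau\mapsto x[\tau]$ is of class $C^2$ from $[0,b]$ to $L^2(-b,T;\R^n)$, and that $x''[\tau]$ solves a linear delay equation with an impulse at $t=\tau$. No compatibility of the data at $t=0$ is required, so $\dot x$ may jump there. Their proof establishes the joint Fr\'echet differentiability of the shift and applies the implicit function theorem twice, in $H^1$ and in $L^2$. The second application rests on a separate analysis of difference quotients near the moving point $t=\tau$.

First-order differentiability in the delay goes back to Hale and Ladeira \cite{HL}, and an elementary treatment is due to Hokkanen and Moro\c{s}anu \cite{HM}. Nishiguchi \cite{Ni} obtained $C^1$ dependence on the delay and on a history in $W^{1,p}$ from the differentiability of translations in $L^p$. Casas, Mateos, and Tr\"oltzsch \cite{CMT} treated parabolic equations by difference quotients. For state-dependent delays, second derivatives were studied by Chen, Hu, and Wu \cite{CHW} and, pointwise in time under a compatibility condition, by Hartung \cite{Ha}.

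Our contribution is the observation that the second derivative needs no analysis of its own. The equation for $x'$ contains the term $-A\dot x(t-\tau)$, which carries the jump. This term disappears on passing to
\begin{equation}\label{idea}
v(t)=x'(t)+A\,x(t-\tau).
\end{equation}
The pair $(x,v)$ solves a system with delays $\tau$ and $2\tau$ whose right-hand side is of class $C^1$ and contains no derivatives. Hence one first-order theorem, applied to $x$ and then to $(x,v)$, gives the result. The implicit function theorem is not used, the time interval is never subdivided, and $\tau=0$ is not a special case. Moreover, $g\in L^2$ suffices for the $C^2$ property; $g\in H^1$ is needed only to exhibit the impulse.

The tools are classical. The first-order theorem is a variant of the result of \cite{Ni}, and we claim no novelty for its statement. We prove it in full by Hadamard's method for ordinary differential equations \cite[Chapter V]{Har}, splitting the delayed term as in \cite[Theorem 2.2]{CMT}. Absorbing a derivative into the unknown, as in \eqref{idea}, is familiar from neutral equations \cite[Chapter 9]{HV} and from Goh's transformation in optimal control \cite{Goh}.

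Section \ref{S2} treats well-posedness and Section \ref{S3} the first derivative. The main result, Theorem \ref{main}, and the equations for $x''$ are in Section \ref{S4}. They are applied to \eqref{cost} in Section \ref{S5} and carried over to several delays in Section \ref{S6}.

\section{The state equation} \label{S2}
The following hypotheses, taken from \cite{KT}, are in force throughout. From now on, the range is omitted in the notation for function spaces.

\begin{assumption}\label{A1}
We have $f\in C^1(\R^n)$, $\varphi\in H^1(-b,0)$, and $g\in L^2(0,T)$. For some $\lambda>0$,
\[
\langle Df(\xi)\eta,\eta\rangle\ge-\lambda|\eta|^2\quad\mbox{for all }\xi,\eta\in\R^n.
\]
\end{assumption}

To be able to shift functions repeatedly, we fix an extension of $\varphi$ in $H^1(-\infty,0)$, chosen in $H^2(-\infty,0)$ if $\varphi\in H^2(-b,0)$. We seek solutions in $H^1(I)$, where $I=(-\infty,T)$. The extension has no influence on $x[\tau]$ in $[-b,T]$, so all results pass to this interval by restriction. Recall that the norm of $H^1$ dominates the supremum norm.

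For $\tau\ge0$, put $S_\tau y=y(\cdot-\tau)$. On any half-line $(-\infty,a)$, these operators form a strongly continuous semigroup of contractions in $L^2$ and in $H^1$. Thus $(\tau,y)\mapsto S_\tau y$ is continuous in both spaces. For $y\in H^1$, the fundamental theorem of calculus gives the identity in $L^2$
\begin{equation}\label{ftc}
S_\sigma y-S_\tau y=-(\sigma-\tau)\int_0^1S_{\tau_\theta}\dot y\,d\theta,
\qquad \tau_\theta:=\tau+\theta(\sigma-\tau).
\end{equation}

We begin with the Picard--Lindel\"of theorem with a parameter, proved as usual with Bielecki's weighted norm.

\begin{proposition}\label{picard}
For $\alpha$ in a metric space, let $\psi_\alpha\in H^1(-\infty,0)$ and $G_\alpha:H^1(I)\to L^2(0,T)$ be given. Suppose that $\psi_\alpha$ and, for each fixed $y$, $G_\alpha(y)$ are continuous in $\alpha$. Suppose also that there is $L>0$ such that, for all $\alpha,y,\tilde y$,
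\[
|G_\alpha(y)(t)-G_\alpha(\tilde y)(t)|\le L\sup_{s\le t}|y(s)-\tilde y(s)|\quad\mbox{a.e. in }(0,T).
\]
Then the problem
\[
\dot y=G_\alpha(y)\ \mbox{ in }(0,T),\qquad y=\psi_\alpha\ \mbox{ in }(-\infty,0]
\]
has exactly one solution in $H^1(I)$, and it depends continuously on $\alpha$ in this space.
\end{proposition}
\begin{proof}
For $u\in L^2(0,T)$, let $E_\alpha u\in H^1(I)$ equal $\psi_\alpha(t)$ for $t\le0$ and $\psi_\alpha(0)+\int_0^tu\,ds$ for $t>0$. The solutions are the functions $E_\alpha u$ for which $u$ is a fixed point of $\Gamma_\alpha=G_\alpha\circ E_\alpha$. By the hypotheses, $\Gamma_\alpha u$ is continuous in $\alpha$ for fixed $u$. With $\|u\|_\rho=\|e^{-\rho t}u\|_{L^2(0,T)}$, the Cauchy--Schwarz inequality gives
\[
e^{-\rho t}|\Gamma_\alpha u-\Gamma_\alpha\tilde u|(t)\le Le^{-\rho t}\int_0^t|u-\tilde u|\,ds\le\frac{L}{\sqrt{2\rho}}\,\|u-\tilde u\|_\rho .
\]
For $\rho=2L^2T$, every $\Gamma_\alpha$ is therefore a contraction with constant $1/2$. The unique fixed points satisfy
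$\|u_\beta-u_\alpha\|_\rho\le2\|\Gamma_\beta u_\alpha-\Gamma_\alpha u_\alpha\|_\rho\to0$ as $\beta\to\alpha$.
\end{proof}

\begin{theorem}[Existence and uniqueness]\label{exist}
For each $\tau\in[0,b]$, problem \eqref{state} has a unique solution $x[\tau]\in H^1(I)$. It is bounded uniformly in $t$ and $\tau$.
\end{theorem}
\begin{proof}
Let $x$ solve \eqref{state} with $f$ replaced by $\chi f$, where $\chi:\R^n\to[0,1]$ is smooth. Assumption \ref{A1} implies $-\langle\chi(\xi)f(\xi),\xi\rangle\le\lambda|\xi|^2+|f(0)||\xi|$. With $\mu(t)=\sup_{s\le t}|x(s)|^2$, it follows that
\[
\frac{d}{dt}|x|^2\le(2\lambda+2|A|+1)\,\mu+(|f(0)|+|g|)^2 .
\]
Hence $\mu(t)-\mu(0)$ is at most the integral of the right-hand side over $(0,t)$. Gronwall's inequality yields $|x|\le R$ with $R$ independent of $\tau$ and $\chi$, the case $\chi\equiv1$ included. Now take $\chi$ with compact support and $\chi(\xi)=1$ for $|\xi|\le R$. Then the original and the modified problem have the same solutions, and Proposition \ref{picard} applies to the modified one.
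\end{proof}

\section{First derivative with respect to the delay} \label{S3}
Derivatives at $\tau=0$ and $\tau=b$ are one-sided. We first record how the shift acts on a function that itself depends on $\tau$.

\begin{lemma}\label{shift}
Let $y\in C([0,b];H^1(I))$ and $k\ge0$. Then
\begin{equation}\label{split}
S_{k\sigma}y[\sigma]-S_{k\tau}y[\tau]=S_{k\sigma}(y[\sigma]-y[\tau])-(\sigma-\tau)\,h_k[\sigma,\tau],
\end{equation}
where $h_k[\sigma,\tau]=k\int_0^1S_{k\tau_\theta}\dot y[\tau]\,d\theta$ is continuous from $[0,b]^2$ to $L^2(I)$. If, in addition, $y\in C^1([0,b];L^2(I))$, then $\tau\mapsto S_\tau y[\tau]$ is in $C^1([0,b];L^2(I))$ as well, and
\begin{equation}\label{chain}
(S_\tau y)'=S_\tau(y'-\dot y).
\end{equation}
\end{lemma}
\begin{proof}
Identity \eqref{split} is \eqref{ftc} for the function $y[\tau]$ and the shifts $k\sigma$, $k\tau$. The continuity of $h_k$ follows from the joint continuity of the shift. For the same reason we may take $k=1$, divide by $\sigma-\tau$, and let $\sigma\to\tau$. This gives \eqref{chain}, whose right-hand side is continuous in $\tau$.
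\end{proof}

The next theorem will be used twice. We therefore state it for the system
\begin{equation}\label{general}
\dot y=F(y,S_\tau y,S_{2\tau}y)+\gamma\ \mbox{ in }(0,T),\qquad y=\psi[\tau]\ \mbox{ in }(-\infty,0].
\end{equation}
The partial Jacobians of $F$ are denoted by $D_0F$, $D_1F$, $D_2F$.

\begin{theorem}\label{first}
Let $F:(\R^N)^3\to\R^N$ be of class $C^1$, $\gamma\in L^2(0,T)$, and $\psi\in C^1([0,b];H^1(-\infty,0))$. Suppose that $y[\tau]\in H^1(I)$, $\tau\in[0,b]$, are solutions of \eqref{general} that are bounded uniformly in $t$ and $\tau$. Then $y\in C^1([0,b];H^1(I))$.
\end{theorem}
\begin{proof}
The values of $Y[\tau]=(y[\tau],S_\tau y[\tau],S_{2\tau}y[\tau])$ lie in a fixed open ball. Changing $F$ outside this ball, we may assume that it has compact support. Proposition \ref{picard} then shows that $y$, and hence $Y$, is continuous from $[0,b]$ to $H^1(I)$. As $DF$ is bounded and uniformly continuous, the matrices
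\[
M_k[\sigma,\tau]=\int_0^1D_kF\big(\theta Y[\sigma]+(1-\theta)Y[\tau]\big)\,d\theta,\qquad k=0,1,2,
\]
are bounded and continuous from $[0,b]^2$ to $C([0,T])$. Consider the linear problem
\begin{equation}\label{quot}
\begin{aligned}
\dot q&=\sum_{k=0}^2M_k[\sigma,\tau]\,\big(S_{k\sigma}q-h_k[\sigma,\tau]\big)&&\mbox{ in }(0,T),\\
q&=\int_0^1\psi'[\tau_\theta]\,d\theta&&\mbox{ in }(-\infty,0].
\end{aligned}
\end{equation}
By Proposition \ref{picard} with $\alpha=(\sigma,\tau)$, it has a unique solution $q[\sigma,\tau]$, which is continuous from the whole square $[0,b]^2$ to $H^1(I)$. On the other hand, subtracting the equations \eqref{general} for $\sigma$ and $\tau$ gives
\[
\dot y[\sigma]-\dot y[\tau]=\sum_{k=0}^2M_k[\sigma,\tau]\,\big(S_{k\sigma}y[\sigma]-S_{k\tau}y[\tau]\big)\quad\mbox{in }(0,T).
\]
By \eqref{split}, for $\sigma\ne\tau$ the quotient $(y[\sigma]-y[\tau])/(\sigma-\tau)$ solves \eqref{quot} and so equals $q[\sigma,\tau]$. Therefore $y'[\tau]=q[\tau,\tau]$ exists and is continuous in $\tau$.
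\end{proof}

\begin{corollary}\label{xprime}
The mapping $\tau\mapsto x[\tau]$ belongs to $C^1([0,b];H^1(I))$, and $x'=x'[\tau]$ is the unique solution of
\begin{equation}\label{eqx1}
\dot x'+Df(x)x'=AS_\tau x'-AS_\tau\dot x\ \mbox{ in }(0,T),\qquad x'=0\ \mbox{ in }(-\infty,0].
\end{equation}
\end{corollary}
\begin{proof}
By Theorem \ref{exist}, we may apply Theorem \ref{first} with $F(\xi_0,\xi_1,\xi_2)=-f(\xi_0)+A\xi_1$, $\gamma=g$, and $\psi=\varphi$. For $\sigma=\tau$, problem \eqref{quot} is \eqref{eqx1}.
\end{proof}

Since $\partial_t:H^1(I)\to L^2(I)$ is bounded and linear, the dot and the prime commute on $C^1([0,b];H^1(I))$. The notation $\dot x'$ is thus unambiguous.

\section{Second derivative of the state} \label{S4}
We now add one derivative to the hypotheses on $f$ and $\varphi$.

\begin{assumption}\label{A2}
Besides Assumption \ref{A1}, $f\in C^2(\R^n)$ and $\varphi\in H^2(-b,0)$.
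\end{assumption}

\begin{theorem}\label{main}
Under Assumption \ref{A2}, the mapping $\tau\mapsto x[\tau]$ is twice continuously differentiable from $[0,b]$ to $L^2(I)$, and hence to $L^2(-b,T)$. Moreover, $v=x'+AS_\tau x$ belongs to $C^1([0,b];H^1(I))$.
\end{theorem}
\begin{proof}
By Corollary \ref{xprime}, the pair $(x,v)$ is continuous from $[0,b]$ to $H^1(I)$, and so it is uniformly bounded. Equation \eqref{eqx1} says that
\begin{equation}\label{eqv}
\dot v=-Df(x)x'+AS_\tau x'\quad\mbox{in }(0,T).
\end{equation}
Inserting $x'=v-AS_\tau x$, we see that $(x,v)$ solves
\[
\begin{aligned}
\dot x&=-f(x)+AS_\tau x+g&&\mbox{ in }(0,T),\\
\dot v&=-Df(x)(v-AS_\tau x)+A(S_\tau v-AS_{2\tau}x)&&\mbox{ in }(0,T),\\
(x,v)&=(\varphi,AS_\tau\varphi)&&\mbox{ in }(-\infty,0].
\end{aligned}
\]
This system has the form \eqref{general} with $N=2n$ and $\gamma=(g,0)$. Its function $F$ is of class $C^1$ because $f\in C^2$. Its history belongs to $C^1([0,b];H^1(-\infty,0))$, by \eqref{ftc} applied to $\varphi$ and to $\dot\varphi$. Theorem \ref{first} gives $v\in C^1([0,b];H^1(I))$. By Lemma \ref{shift}, $S_\tau x$ is in $C^1([0,b];L^2(I))$. Hence so is $x'=v-AS_\tau x$.
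\end{proof}

The equations for $x''$ now follow by differentiation.

\begin{corollary}\label{integral}
Under Assumption \ref{A2}, $x''=x''[\tau]$ is the only function in $L^2(I)$ that vanishes for $t<0$ and satisfies, for a.e.\ $t\in(0,T)$,
\begin{equation}\label{inteq}
\begin{aligned}
x''(t)={}&\int_0^t\big\{-Df(x)x''-D^2f(x)(x',x')+AS_\tau x''\big\}\,ds\\
&-2Ax'(t-\tau)+A\dot x(t-\tau)-A\dot\varphi(-\tau).
\end{aligned}
\end{equation}
\end{corollary}
\begin{proof}
For $t<0$ we have $x''=0$, since $x'=0$ there for all $\tau$. The mapping $\tau\mapsto Df(x[\tau])$ is of class $C^1$ with values in $C([0,T])$. By Corollary \ref{xprime} and Theorem \ref{main}, rule \eqref{chain} applies to both $x$ and $x'$. Differentiating $x'=v-AS_\tau x$ and \eqref{eqv} in $L^2(0,T)$, we obtain
\[
\begin{aligned}
x''&=v'-AS_\tau x'+AS_\tau\dot x,\\
\dot v'&=-Df(x)x''-D^2f(x)(x',x')+AS_\tau x''-AS_\tau\dot x'.
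\end{aligned}
\]
Integrate the second identity over $(0,t)$, using $v'(0)=-A\dot\varphi(-\tau)$ and $x'(-\tau)=0$, and insert the result in the first. This is \eqref{inteq}. The difference $d$ of two solutions lies in $H^1(I)$ and solves $\dot d=-Df(x)d+AS_\tau d$ with zero history. Thus $d=0$ by Proposition \ref{picard}.
\end{proof}

Suppose next that also $g\in H^1(0,T)$. Then \eqref{state} shows that $\dot x\in H^1(0,T)$. We write $\ddot x\in L^2(I)$ for the derivative of $\dot x$ taken separately on $(-\infty,0)$, where it is $\ddot\varphi$, and on $(0,T)$. The jump of $\dot x$ at $t=0$ is
\[
\kappa=\dot x(0^+)-\dot\varphi(0)=-f(\varphi(0))+A\varphi(-\tau)+g(0)-\dot\varphi(0).
\]
Given $r\in L^2(0,T)$ and $c\in\R^n$, we call $u$ a solution of the impulsive equation
\begin{equation}\label{impulse}
\dot u+Df(x)u-AS_\tau u=r+c\,\delta_\tau,\qquad u=0\ \mbox{ in }(-\infty,0],
\end{equation}
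if $u=z+c\,\one_{(\tau,\infty)}$, where $z\in H^1(I)$ vanishes for $t\le0$ and $\dot z+Df(x)u-AS_\tau u=r$ a.e.\ in $(0,T)$. For $0<\tau<T$ this is the distributional meaning of \eqref{impulse}, with $\delta_\tau$ the Dirac measure. For $\tau=0$ it prescribes $u(0^+)=c$, and for $\tau\ge T$ the impulse has no effect.

\begin{theorem}\label{impthm}
Let Assumption \ref{A2} hold and $g\in H^1(0,T)$. For every $\tau\in[0,b]$, the function $x''[\tau]$ is the unique solution of \eqref{impulse} with
\begin{equation}\label{rc}
r=-D^2f(x)(x',x')-2AS_\tau\dot x'+AS_\tau\ddot x,\qquad c=A\kappa .
\end{equation}
In particular, $x''[\tau]\in H^1(I)$ if the compatibility condition $\kappa=0$ holds.
\end{theorem}
\begin{proof}
For a.e.\ $t\in(0,T)$,
\[
x'(t-\tau)=\int_0^tS_\tau\dot x'\,ds,\qquad
\dot x(t-\tau)-\dot\varphi(-\tau)=\int_0^tS_\tau\ddot x\,ds+\kappa\,\one_{(\tau,\infty)}(t).
\]
Hence \eqref{inteq} is the integrated form of \eqref{impulse}, \eqref{rc}, and Corollary \ref{integral} applies.
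\end{proof}

\begin{example}
The effect of the substitution is visible in \cite[Example 5.1]{KT}, where $n=1$, $A=1$, $f=g=0$, and $\varphi=1$. With $s_+=\max\{s,0\}$, we have for $t\le3\tau$
\[
x'(t)=-(t-\tau)_+-(t-2\tau)_+^2,\qquad v(t)=1-\tfrac12(t-2\tau)_+^2 .
\]
The corner of $x'$ at $t=\tau$ makes $x''$ jump, so $L^2$ cannot be replaced by $H^1$ in the first assertion of Theorem \ref{main}. The function $v$ has no corner.
\end{example}

\section{Application to the optimization of the delay} \label{S5}
The adjoint state $p=p[\tau]$ for \eqref{cost} is defined by
\[
-\dot p+Df(x)^\top p-A^\top p(\cdot+\tau)=x-x_d\ \mbox{ in }(0,T),\qquad p=0\ \mbox{ in }[T,\infty).
\]
After reversal of time, Proposition \ref{picard} gives a unique solution in $H^1(0,\infty)$. The following formulas are those of \cite[Section 4]{KT}. There, the second one is obtained by differentiating $p$ in $\tau$, so as to avoid $x''$. With Theorem \ref{impthm} available, one integration by parts gives both.

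\begin{proposition}\label{costder}
Under Assumption \ref{A1}, $j\in C^1([0,b])$ and
\[
j'(\tau)=-\int_0^T\langle p,AS_\tau\dot x\rangle\,dt .
\]
Under Assumption \ref{A2}, $j\in C^2([0,b])$. If also $g\in H^1(0,T)$, then
\[
\begin{aligned}
j''(\tau)={}&\int_0^T|x'|^2\,dt+\langle p(\tau),A\kappa\rangle\\
&-\int_0^T\big\langle p,\,D^2f(x)(x',x')+2AS_\tau\dot x'-AS_\tau\ddot x\big\rangle\,dt .
\end{aligned}
\]
\end{proposition}
\begin{proof}
Corollary \ref{xprime}, Theorem \ref{main}, and the chain rule in $L^2(0,T)$ give the regularity of $j$, with
\[
j'=\int_0^T\langle x-x_d,x'\rangle\,dt,\qquad
j''=\int_0^T\big\{|x'|^2+\langle x-x_d,x''\rangle\big\}\,dt .
\]
Let $u=z+c\,\one_{(\tau,\infty)}$ solve \eqref{impulse}. Since $u$ and $z$ vanish for $t\le0$ and $p$ vanishes for $t\ge T$,
\[
\begin{aligned}
\int_0^T\langle x-x_d,u\rangle\,dt
&=\int_0^T\big\{-\langle\dot p,z+c\,\one_{(\tau,\infty)}\rangle+\langle p,Df(x)u-AS_\tau u\rangle\big\}\,dt\\
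&=\int_0^T\langle p,r\rangle\,dt+\langle p(\tau),c\rangle .
\end{aligned}
\]
Take $u=x'$ with $r=-AS_\tau\dot x$ and $c=0$, and then $u=x''$ with \eqref{rc}.
\end{proof}

\section{Extension to several delays} \label{S6}
Finally, let $\tau=(\tau_1,\dots,\tau_m)\in[0,b]^m$ and $A_1,\dots,A_m\in\R^{n\times n}$, and let $x[\tau]$ solve
\[
\dot x+f(x)=\sum_{l=1}^mA_lS_{\tau_l}x+g\ \mbox{ in }(0,T),\qquad x=\varphi\ \mbox{ in }(-\infty,0].
\]
The delays may vanish or coincide. Theorem \ref{exist} remains true, with $\sum_l|A_l|$ in place of $|A|$ in its proof. We write $\partial_i=\partial/\partial\tau_i$.

\begin{theorem}
Under Assumption \ref{A1}, $x\in C^1([0,b]^m;H^1(I))$. Under Assumption \ref{A2}, $x\in C^2([0,b]^m;L^2(I))$. If also $g\in H^1(0,T)$, then $u=\partial_k\partial_ix$ has zero history and satisfies, in the sense explained after \eqref{impulse},
\[
\begin{aligned}
\dot u+Df(x)u-\sum_lA_lS_{\tau_l}u={}&-D^2f(x)(\partial_ix,\partial_kx)-A_iS_{\tau_i}\partial_k\dot x-A_kS_{\tau_k}\partial_i\dot x\\
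&+\delta_{ik}\,A_i\big(S_{\tau_i}\ddot x+\kappa\,\delta_{\tau_i}\big),
\end{aligned}
\]
where $\kappa=\dot x(0^+)-\dot\varphi(0)$ and $\delta_{ik}$ is Kronecker's symbol.
\end{theorem}
\begin{proof}
We first extend Theorem \ref{first} to functions $F$ of finitely many shifts $S_{\nu\cdot\tau}y$, $\nu\in\mathbb{N}_0^m$. By \eqref{ftc}, identity \eqref{split} holds for these shifts with its last term replaced by
\[
-\sum_i(\sigma_i-\tau_i)\,h_{\nu,i}[\sigma,\tau],\qquad
h_{\nu,i}[\sigma,\tau]=\nu_i\int_0^1S_{\nu\cdot\tau_\theta}\dot y[\tau]\,d\theta .
\]
In particular, \eqref{chain} becomes $\partial_k(S_{\tau_i}y)=S_{\tau_i}(\partial_ky-\delta_{ik}\dot y)$. Let $q_i[\sigma,\tau]$ solve \eqref{quot} with $M_\nu$, $S_{\nu\cdot\sigma}$, $h_{\nu,i}$, $\partial_i\psi$ in place of $M_k$, $S_{k\sigma}$, $h_k$, $\psi'$. As before, $q_i$ is continuous in $(\sigma,\tau)$. Linearity and uniqueness give $y[\sigma]-y[\tau]=\sum_i(\sigma_i-\tau_i)q_i[\sigma,\tau]$. Hence $y$ is of class $C^1$ with $\partial_iy[\tau]=q_i[\tau,\tau]$.

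For $y=x$ this proves the first claim. It also shows that $v_i=\partial_ix+A_iS_{\tau_i}x$ has history $A_iS_{\tau_i}\varphi$ and satisfies
\[
\dot v_i=-Df(x)\partial_ix+\sum_lA_lS_{\tau_l}\partial_ix\quad\mbox{in }(0,T).
\]
Inserting $\partial_ix=v_i-A_iS_{\tau_i}x$ yields a system for $(x,v_i)$ with the delays $\tau_l$ and $\tau_l+\tau_i$. Under Assumption \ref{A2}, the extended theorem applies to it as in the proof of Theorem \ref{main}. Thus $v_i$ is of class $C^1$ in $H^1(I)$, and $\partial_ix$ is of class $C^1$ in $L^2(I)$. Differentiation gives
\[
\begin{aligned}
u&=\partial_kv_i-A_iS_{\tau_i}\partial_kx+\delta_{ik}A_iS_{\tau_i}\dot x,\\
\partial_k\dot v_i&=-Df(x)u-D^2f(x)(\partial_ix,\partial_kx)+\sum_lA_lS_{\tau_l}u-A_kS_{\tau_k}\partial_i\dot x,
\end{aligned}
\]
with $\partial_kv_i(0)=-\delta_{ik}A_i\dot\varphi(-\tau_i)$. Integrating the second identity and inserting it in the first, we obtain the stated equation as in the proof of Theorem \ref{impthm}.
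\end{proof}

\end{document}
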